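# The price of a large eigenvalue: prior-free lower bounds for quasi-Bayesian and Bayesian precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yao and Ghosh (2021) combined a pseudo-likelihood with shrinkage priors to estimate a $p\times p$ precision matrix with unit diagonal and $S$ nonzero off-diagonal entries. Under bounded eigenvalues they obtained the Frobenius contraction rate $\epsilon_n=\sqrt{S\log p/n}$. We determine the best rate that a change of prior can give when the largest eigenvalue may be as large as $\Lambda$. We assume $n\ge 2p$, smallest eigenvalue at least $1/3$, and maximum degree $d\to\infty$ with $d^2\le S\le pd$ and $2\le\Lambda\le d+1$. Thresholding then attains $\epsilon_n$ for every $\Lambda$. In contrast, if $d\le p^{1/12}$, no prior with independent columns makes the quasi-posterior contract faster than $\Lambda^{1/2}\epsilon_n$ in the worst case. The exact likelihood does worse. If $S$ is at most a small power of $p$, no prior with independent entries and non-negligible mass near zero makes the true posterior contract faster than $\Lambda\epsilon_n$. When $n$ is polynomial in $p$, one horseshoe distribution attains both bounds.

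**Keywords:** posterior contraction, lower bounds, pseudo-likelihood, shrinkage priors.

## 1 Introduction

The precision matrix $\Omega$ of a Gaussian vector describes its conditional dependence structure. When the diagonal is one, the off-diagonal entries are the negative partial correlations. They lie in $(-1,1)$, but the spectrum need not be bounded. A clique of $a$ nodes with common entry $1/4$ has an eigenvalue of about $a/4$. Such a clique arises when the total of a group of variables varies about as little as a single member. We ask what it does to Bayesian estimation of a sparse $\Omega$.

On the frequentist side, poor conditioning is known not to be an intrinsic obstacle. Misra et al. (2020) recovered the graph with a sample size free of the condition number, and Kelner et al. (2020) did so in polynomial time for attractive and walk-summable models. When $n\ge2p$, the inverse sample covariance estimates every entry to accuracy $\sqrt{\log p/n}$, whatever the spectrum.

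Bayesian theory has relied on eigenvalue conditions. For the exact likelihood, Banerjee and Ghosal (2015) treated point-mass mixtures, and Sagar et al. (2024) treated horseshoe-type priors, both under bounded eigenvalues. Atchadé (2019) introduced a quasi-posterior that factorizes over columns, with rates involving restricted eigenvalues. Zhang, Yao and Ghosh (2021), henceforth ZYG, extended that approach to continuous shrinkage priors. These results are upper bounds for particular priors. They leave open whether the eigenvalue dependence belongs to the proof, to the prior, or to the framework.

Lower bounds on contraction rates usually concern a given family of priors (Castillo, 2008; Castillo et al., 2015). Hoffmann et al. (2015) allow arbitrary priors, but bound the speed at which the posterior mass outside a ball decays. Zhang, Wainwright and Jordan (2017) obtain lower bounds for a broad class of separable penalties, concerning the prediction error of local minima.

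Closest in spirit to our work are Robins and Ritov (1997) and Ritov et al. (2014). They show, in semiparametric problems, that Bayesian procedures can fail by ignoring the law of an ancillary design. The bias that we exploit is omitted-variable bias after selection (Belloni et al., 2014), called regularization-induced confounding by Hahn et al. (2018). Hiding many weak edges at random positions is a device of Ren et al. (2015).

We show that the dependence on the largest eigenvalue belongs to the framework, and we find its exact order in the ranges stated in the abstract. Theorem 1 gives the lower bound $\Lambda^{1/2}\epsilon_n$ for the quasi-posterior, with a completely arbitrary prior on each column. It follows that the upper eigenvalue bound of ZYG cannot be replaced by any divergent sequence. Theorem 2 gives the larger lower bound $\Lambda\epsilon_n$ for the exact likelihood with independent entries. Theorem 3 shows that both are attained. Thus the pseudo-likelihood, introduced to save computation, has a worst-case rate better by the factor $\Lambda^{1/2}$ than any of these true posteriors. We know of no earlier lower bound for either posterior that is uniform over priors in this way.

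Section 2 describes the two posteriors, and Section 3 states the results. Section 4 presents the matrices behind the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

The rows of $Y\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Omega_*^{-1})$ vectors. As in ZYG, the diagonal of $\Omega_*$ is known to equal one. Write $\Sigma_*=\Omega_*^{-1}$ and $\hat\Sigma=Y^TY/n$.

### 2.1 Related Work on the Two Likelihoods

With unit diagonal, the pseudo-likelihood of Atchadé (2019) and ZYG is proportional to $\prod_j\exp(-\|Y\Omega_{\cdot j}\|_2^2/2)$. Give the columns independent priors $\pi_1,\dots,\pi_p$, where $\pi_j$ is a probability measure on $\{w\in\mathbb R^p:w_j=1\}$. The quasi-posterior is

$$\tilde\Pi(d\Omega\mid Y)\propto\prod_{j=1}^p\exp\{-\tfrac12\|Y\Omega_{\cdot j}\|_2^2\}\,\pi_j(d\Omega_{\cdot j}).\tag{1}$$

ZYG take each $\pi_j$ to be a product of shrinkage densities. We allow any dependence within a column, including column-specific hyperparameters.

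For the exact likelihood, draw the entries $\omega_{ij}=\omega_{ji}$, $i<j$, independently from probability measures $\pi_{ij}$. Condition on positive definiteness, which is assumed to have positive probability. The posterior is

$$\Pi(d\Omega\mid Y)\propto(\det\Omega)^{n/2}\exp\{-\tfrac n2\operatorname{tr}(\hat\Sigma\Omega)\}\,1\{\lambda_{\min}(\Omega)>0\}\prod_{i<j}\pi_{ij}(d\omega_{ij}).\tag{2}$$

The Bayesian graphical lasso (Wang, 2012) and the graphical horseshoe (Li et al., 2019) take this form once the diagonal and the global scale are fixed.

### 2.2 A Class of Matrices and a Reference Prior

Let $\mathcal U=\mathcal U(S,d,\Lambda)$ consist of the symmetric $p\times p$ matrices that have unit diagonal, at most $S$ nonzero off-diagonal entries, at most $d$ of these in each column, and all eigenvalues in $[1/3,\Lambda]$. The other constraints already imply $\lambda_{\max}\le d+1$, so $\Lambda=d+1$ imposes no upper bound. All priors may depend on $(n,p,S,d,\Lambda)$.

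For the upper bounds only, the free entries are drawn independently from a density $\pi$ such that, with $\delta_n=1/(np^2)$ and a constant $c'>1$,

$$\int_{|x|>\delta_n}\pi(x)\,dx\le p^{-4},\qquad \inf_{|x|\le2}\pi(x)\ge p^{-c'}.\tag{3}$$

This is a special case of the prior conditions of Song and Liang (2017) and ZYG. If $n$ is polynomial in $p$, it holds for the horseshoe (Carvalho et al., 2010) with global scale $\delta_np^{-5}$.

## 3 Contraction Results

We write $x\prec y$ if $x/y\to0$, and $x\simeq y$ if $x/y$ is bounded away from zero and infinity. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\ell_2}$, and $\|x\|_M^2=x^TMx$. The vector $1_A$ is the indicator of a set $A$, and $e_j$ is a coordinate vector. Positive constants $c,C$ may change from line to line. Put

$$\rho=\sqrt{\log p/n},\qquad \epsilon_n=\sqrt S\,\rho .$$

We use two conditions.

- $C_1(1)$: $p\to\infty$ and $n\ge2p$.
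- $C_1(2)$: $d\to\infty$, $\ d^2\le S\le pd$ and $2\le\Lambda\le d+1$.

We begin with a benchmark. It follows from classical tools, and we claim no novelty for it.

**Proposition 1.** *Assume $C_1$. There is an absolute constant $C$ with the following properties.*

*(a) A hard-thresholded multiple $\hat\Omega$ of $\hat\Sigma^{-1}$ satisfies $\|\hat\Omega-\Omega_*\|_F\le C\epsilon_n$ and $\|\hat\Omega-\Omega_*\|_{\ell_2}\le Cd\rho$ with probability at least $1-C/p$, for every $\Omega_*\in\mathcal U$.*

*(b) There is a prior on $\mathcal U$, not required to have independent entries, whose exact posterior satisfies $\sup_{\mathcal U}\mathbb E_{\Omega_*}[\Pi(\|\Omega-\Omega_*\|_F>3C\epsilon_n\mid Y)]\to0$.*

So a large eigenvalue does not prevent estimation at the rate of ZYG. Our first theorem shows that it does prevent every quasi-posterior (1) from attaining that rate.

**Theorem 1.** *Assume $C_1$ and $d\le p^{1/12}$. There is an absolute constant $c>0$ such that, for every choice of column priors $\pi_1,\dots,\pi_p$,*

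$$\sup_{\Omega_*\in\mathcal U}\mathbb E_{\Omega_*}\Big[\tilde\Pi\big(\|\Omega-\Omega_*\|_F\ge c\Lambda^{1/2}\epsilon_n\ \text{ and }\ \|\Omega-\Omega_*\|_{\ell_2}\ge c\Lambda^{1/2}d\rho\ \big|\ Y\big)\Big]\to1 .$$

ZYG allow the prior of a column to use the true degree of its node. Theorem 1 covers this too, because the columns used in the proof have the same degree throughout the family of hard matrices.

**Corollary 1.1.** *Let $p\to\infty$ and $d=\lfloor p^{1/12}\rfloor$, and let $\Lambda\le d$ tend to infinity, however slowly. Put $S=pd$ and $n=\lceil\Lambda^{1/2}S\log p\rceil$. Then $\hat\Omega$ is uniformly consistent on $\mathcal U$ in Frobenius norm. For every choice of column priors, there are matrices $\Omega_*\in\mathcal U$ at which the Frobenius error of a quasi-posterior draw tends to infinity in probability.*

In this corollary $\log n\simeq\log p$, $p\log p\prec n$ and $S\log p\prec n$. Thus all the regularity conditions of Theorem 2 in ZYG hold, except the bound on $\lambda_{\max}$.

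One might blame the loss on the pseudo-likelihood. In fact the exact likelihood loses more.

**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. Assume $C_1$ and $S\le p^{c_0}$. Let $\pi_{ij}$ be any probability measures with*

$$\pi_{ij}\big([-n^{-1/2},n^{-1/2}]\big)\ge\exp(-p^{c_0})\quad\text{for all }i<j.\tag{4}$$

*Then the posterior (2) satisfies*

$$\sup_{\Omega_*\in\mathcal U}\mathbb E_{\Omega_*}\big[\Pi(\|\Omega-\Omega_*\|_F\ge c\Lambda\epsilon_n\mid Y)\big]\to1 .$$

Condition (4) only excludes priors that all but rule out a small entry. No density, symmetry, unimodality or tail behaviour is assumed. The exponent $c_0$ from our proof is very small, and we have not tried to optimize it.

Both lower bounds are sharp.

**Theorem 3.** *Assume $C_1$ and $n\le p^{c'}$, and let the prior satisfy (3). There is a constant $M$, depending only on $c'$, such that*

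$$\sup_{\Omega_*\in\mathcal U}\mathbb E_{\Omega_*}\big[\tilde\Pi(\|\Omega-\Omega_*\|_F>M\Lambda^{1/2}\epsilon_n\mid Y)\big]\to0 .$$

*If also $S\log p\prec n$, then*

$$\sup_{\Omega_*\in\mathcal U}\mathbb E_{\Omega_*}\big[\Pi(\|\Omega-\Omega_*\|_F>M\Lambda\epsilon_n\mid Y)\big]\to0 .$$

The proof of Theorem 3 is the usual prior-mass argument (Ghosal et al., 2000), with the dependence on $\Lambda$ tracked. Since $\|\cdot\|_{\ell_2}\le\|\cdot\|_F$, it also shows that the spectral bound in Theorem 1 is sharp when $S\simeq d^2$.

Where the assumptions of all three theorems hold, the worst-case Frobenius rates are as follows.

| Procedure | Rate | With $\Lambda=d+1$ and $S=d^2$ |
|---|---|---|
| Thresholding (upper bound) | $\epsilon_n$ | $S^{1/2}\rho$ |
| Pseudo-likelihood, best prior with independent columns | $\Lambda^{1/2}\epsilon_n$ | $S^{3/4}\rho$ |
| Exact likelihood, best prior with independent entries under (4) | $\Lambda\epsilon_n$ | $S\rho$ |

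## 4 An Illustration: The Hard Matrices

Both lower bounds use one building block, which we call a *module*. Take disjoint node sets $A,B,H$, where $|A|=a\ge1$, $H$ is nonempty, and $B$ may be empty. Fix $\gamma=1/10$, signs $\sigma\in\{\pm1\}^B$, and $\nu\ge0$ with $|B|\nu^2\le1/100$. Set

$$\xi=|H|^{-1/2}1_H,\qquad b=(\gamma1_A,\ \nu\sigma),\qquad \Gamma=\big\{(\tfrac34-\gamma^2)I_A+\tfrac141_A1_A^T\big\}\oplus(1-\nu^2)I_B .$$

Generate $x_{A\cup B}\sim\mathcal N(0,\Gamma^{-1})$, and then $x_H\sim\mathcal N\big((b^Tx_{A\cup B})\xi,\ I_H\big)$. The precision matrix is

$$K=\begin{pmatrix}\Gamma+bb^T&-b\xi^T\\-\xi b^T&I_H\end{pmatrix},\tag{5}$$

which has unit diagonal. The clique $A$ supplies the large eigenvalue, and we take $a\simeq\Lambda$. The next two paragraphs describe the mechanism informally.

For Theorem 1, take $|H|\simeq d$ and $\nu\simeq\sqrt d\rho$. Column $j\in B$ has weak entries of order $\rho$ on $H$, and the common entry $\gamma\nu\sigma_j$ on $A$. The variable $x_j$ is marginally independent of $x_A$, so the sign $\sigma_j$ appears only after adjusting for $H$. The strong edges between $A$ and $H$ reveal where $H$ is. However, they are a feature of the design in the $j$th regression, and the conditional likelihood does not model the design. The column therefore has squared error $a\nu^2\simeq\Lambda d\rho^2$.

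For Theorem 2, take two modules $(A,H)$ and $(A',H')$ with empty $B$ and $|H|=|H'|=a$. Join $H$ to $H'$ by $a^2$ weak edges. A prior with independent entries that suppresses noise elsewhere must suppress these edges too. This biases each of the $a^2$ entries between $A$ and $A'$ by an amount of order $a\rho$. The large eigenvalue now acts on both indices of an entry, so the loss is squared.

## 5 Conclusion and Future Work

In the ranges covered by our theorems, the largest eigenvalue costs exactly $\Lambda^{1/2}$ under the pseudo-likelihood with independent columns, and exactly $\Lambda$ under the true likelihood with independent entries. Shrinkage priors of the kind used by ZYG already attain the best rate possible within their framework. Improving on it requires giving up the column factorization or post-processing the draws.

Several questions remain. Our lower bounds concern posterior draws, as does Theorem 2 of ZYG, and do not cover posterior means or symmetrized draws. They also do not cover a random global scale shared by all columns, which ZYG use in their simulations. Finally, we do not know the largest ranges of $d$ and $S$ in which Theorems 1 and 2 hold.

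## Appendix

Throughout, $C_1$ holds and $p$ is large. Vectors defined on a subset of the nodes are extended by zeros.

**Lemma 1 (Concentration).** *Let $Y$ have independent $\mathcal N(0,\Sigma)$ rows.*

*(1) For a fixed symmetric $X$, the variable $\operatorname{tr}(\hat\Sigma X)$ has variance $2\|\Sigma^{1/2}X\Sigma^{1/2}\|_F^2/n$. With probability at least $1-2e^{-t}$,*

$$|\operatorname{tr}\{(\hat\Sigma-\Sigma)X\}|\le C\|\Sigma^{1/2}X\Sigma^{1/2}\|_F\big(\sqrt{t/n}+t/n\big).$$

*(2) With probability at least $1-2e^{-cn}$, we have $c\|x\|_\Sigma\le\|x\|_{\hat\Sigma}\le C\|x\|_\Sigma$ for all $x$.*

*(3) Suppose $\Omega=\Sigma^{-1}$ has unit diagonal. With probability at least $1-Cp^{-2}$, the inequality in (1) holds with $t=Ck\log p$ simultaneously for all $k$ and all symmetric $X$ with at most $k$ nonzero entries, and*

$$|\Omega_{\cdot j}^T\hat\Sigma x|\le C\rho\,\|x\|_0^{1/2}\|x\|_\Sigma\quad\text{for all }j\text{ and all }x\text{ with }x_j=0 .$$

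*Proof.* Part (1) is Bernstein's inequality for a weighted sum of centred $\chi_1^2$ variables. Part (2) is the singular value bound for Gaussian matrices. See Proposition 5.16 and Corollary 5.35 of Vershynin (2010).

For the first claim of (3), apply (1) on a $1/2$-net of the unit sphere of each coordinate subspace, in the norm $\|\Sigma^{1/2}X\Sigma^{1/2}\|_F$. There are at most $p^{2k}$ subspaces, and each net has at most $5^k$ points.

For the second claim, $Y\Omega_{\cdot j}$ is $\mathcal N(0,I_n)$ and is independent of the columns of $Y$ other than the $j$th. By a $\chi^2$ bound and a union bound, its projection on the span of any $k$ of these columns has squared length at most $Ck\log p$. Now use Cauchy–Schwarz and (2). ∎

**Lemma 2 (Spectrum of a module).** *If $\Lambda\ge\max(a,2)$, the eigenvalues of $K$ lie in $[0.37,\Lambda-0.4]$. Moreover*

$$\Gamma^{-1}b=\Big(\frac{\gamma}{0.74+a/4}1_A,\ \frac{\nu}{1-\nu^2}\sigma\Big),\qquad b^T\Gamma^{-1}b\le0.06.\tag{6}$$

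*Proof.* Display (6) is a direct computation. The eigenvalues of $\Gamma$ lie in $[0.74,(3+a)/4]$, and $\|b\|_2^2\le a/50$. Hence

$$\lambda_{\max}(K)\le(3+a)/4+a/50+\sqrt{a/50}\le0.75+0.42a\le\Lambda-0.4 .$$

The description of $x$ before (5) gives $\operatorname{Var}(u^Tx)\le2\|u_{A\cup B}\|_2^2/0.74+1.12\|u_H\|_2^2$. Thus $\lambda_{\min}(K)\ge0.37$. ∎

**The random matrix for Theorem 1.** Put

$$s=\lfloor d/4\rfloor,\qquad a=\lfloor\min(\Lambda,s)\rfloor\simeq\Lambda,\qquad m=\lfloor S/d^2\rfloor,\qquad\nu=\sqrt s\,\rho/40 .$$

Then $ms\le p/4$ and $s\nu^2\to0$. Fix disjoint sets $A_g,B_g$, $g\le m$, of sizes $a$ and $s$. At least $p/2$ nodes remain. Draw $ms$ of them uniformly without replacement, and divide them into ordered lists $H_1,\dots,H_m$ of length $s$. Draw all signs $\sigma_j$ independently and uniformly.

Let $\Omega_*$ have the module (5) on each $A_g\cup B_g\cup H_g$, and the identity elsewhere. Its degree is at most $3s$, and it has at most $9ms^2\le S$ nonzero off-diagonal entries. By Lemma 2, $\Omega_*\in\mathcal U$.

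Fix one module, drop its index, and condition on the lists and signs of the others. By construction,

$$Y=Y^0+U\xi^T,\qquad U=Y^0b,\tag{7}$$

where $Y^0$ is independent of $(H,\sigma)$. In $Y^0$, the columns in $A\cup B$ have row covariance $\Gamma^{-1}$ and are independent of the rest. The columns available for $H$ are independent standard Gaussian vectors, also independent of the rest. The row covariance $\Sigma^0$ of $Y^0$ has spectral norm at most $3$.

For $j\in B$, set $r=2s\nu$ and

$$\mathcal R_j=\{w:\ w_j=1,\ \|w-e_j\|_2\le r,\ |1_A^Tw|\le a\nu\}.$$

Suppose $\pi_j(\mathcal R_j)>0$. For any $n\times p$ matrix $X$, let $P_j[X]$ be the probability measure on $\mathcal R_j$ proportional to $e^{-\|Xw\|_2^2/2}\pi_j(dw)$.

**Lemma 3 (The quasi-posterior does not find $H$).** *If $d\le p^{1/12}$, then $\mathbb E\|P_j[Y]-P_j[Y^0]\|_{TV}\to0$. The convergence is uniform in $\pi_j$, in $j$, in the module, and in the conditioning.*

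*Proof.* Let $y=Y^0e_j$ and $\tau=10\nu$. For $t\in\{0,\tau,-\tau\}$ define the auxiliary data $Y^t=Y^0+ty\xi^T$. Let

$$F=\{w\in\mathcal R_j:\ \max_{h\in H}|w_h|>p^{-1/4}r\}.$$

*Step 1: the auxiliary posteriors avoid $F$.* Fix a position in the list $H$. Call its node $h$, and condition on the rest of the list. Then $h$ is uniform on at least $p/4$ nodes.

Let $X$ be $Y^t$ with the shift $ts^{-1/2}y$ removed from column $h$. Then $X$ is independent of $h$. A vector in $\mathcal R_j$ has at most $p^{1/2}$ coordinates, other than the $j$th, that exceed $p^{-1/4}r$ in modulus. Therefore

$$\mathbb E\,P_j[X](|w_h|>p^{-1/4}r)\le4p^{-1/2}.$$

The laws of $(h,Y^t)$ and $(h,X)$ differ by a Gaussian mean shift in column $h$. The entries of $y$ have variance at most $2$, so the likelihood ratio has second moment

$$\mathbb E\exp(t^2\|y\|_2^2/s)\le(1-4t^2/s)^{-n/2}\le\exp(4n\tau^2/s)=p^{1/4}.$$

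Cauchy–Schwarz and a sum over the $s$ positions give

$$\mathbb E\,P_j[Y^t](F)\le2sp^{-1/8}\to0.\tag{8}$$

*Step 2: the densities.* Write $P_0=P_j[Y^0]$ and $\zeta=\xi^Tw$, so that $|\zeta|\le r$ on $\mathcal R_j$. Up to normalization, the densities of $P_j[Y]$ and $P_j[Y^t]$ with respect to $P_0$ are

$$f(w)=\exp\{-\zeta U^TY^0w-\tfrac12\zeta^2\|U\|_2^2\},\qquad f_t(w)=\exp\{-t\zeta y^TY^0w-\tfrac12t^2\zeta^2\|y\|_2^2\}.$$

Let $G=(Y^0)^TY^0/n-\Sigma^0$. By Lemma 1, (6) and $\sqrt n\nu\to\infty$, the event

$$\|Y^0\|_{\ell_2}\le C\sqrt n,\qquad\|U\|_2\le C\sqrt n,\qquad\|y\|_2^2\ge n/2,\qquad|b^TGe_j|\le\nu$$

has probability tending to one. We work on this event. Since $y^TY^0w=\|y\|_2^2+O(nr)$, we have, uniformly on $\mathcal R_j$,

$$\log f_t=-t\zeta\|y\|_2^2+O(n\nu r^2)=-t\zeta\|y\|_2^2+o(1).\tag{9}$$

Here we used $n\nu r^2\le s^{7/2}(\log p)^{3/2}n^{-1/2}\to0$.

*Step 3: removing an exceptional set.* Let $\mathcal B=\{w\in\mathcal R_j:|b^TG(w-e_j)|>\nu\}$. For fixed $w\in\mathcal R_j$ we have $\|b\|_{\Sigma^0}\|w-e_j\|_{\Sigma^0}\le r=2s\nu$. Lemma 1(1) and Fubini's theorem give

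$$\mathbb E\,\pi_j(\mathcal B\mid\mathcal R_j)\le2e^{-cn/s^2}.$$

On our event, both $f$ and the density of $P_0$ with respect to $\pi_j(\cdot\mid\mathcal R_j)$ are at most $e^{Cnr}$. Since $rs^2\to0$ and $n/s^2\to\infty$, Markov's inequality yields

$$\int_{\mathcal B}(1+f)\,dP_0=o_P(1).\tag{10}$$

*Step 4: domination.* By (6), every $w\in\mathcal R_j$ satisfies

$$|b^T\Sigma^0w|\le0.4\nu+2\nu(1+\sqrt s\,r)\le3\nu .$$

Hence $|U^TY^0w|\le5n\nu\le\tau\|y\|_2^2$ outside $\mathcal B$. Together with (9), this gives

$$f\le e^{\tau|\zeta|\|y\|_2^2}\le2(f_\tau+f_{-\tau})\quad\text{on }\mathcal R_j\setminus\mathcal B.\tag{11}$$

Outside $F$ we have $|\zeta|\le\sqrt s\,p^{-1/4}r$, and so

$$n\nu|\zeta|\le s^{5/2}p^{-1/4}\log p\to0,\qquad n\zeta^2\le s^4p^{-1/2}\log p\to0 .$$

Thus $f_{\pm\tau}=1+o(1)$ outside $F$, and $f=1+o(1)$ outside $F\cup\mathcal B$. By (8),

$$\int_Ff_t\,dP_0=\frac{P_j[Y^t](F)}{1-P_j[Y^t](F)}\int_{\mathcal R_j\setminus F}f_t\,dP_0=o_P(1),\qquad t\in\{0,\pm\tau\}.$$

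Combining this with (10) and (11) gives $\int|f-1|\,dP_0=o_P(1)$. The total variation distance therefore tends to zero in probability, and hence in mean. None of the bounds depends on the prior, the column or the conditioning. ∎

The next lemma reduces the exact posterior to a Gaussian one. Let $\Omega_0$ be block diagonal, with unit diagonal and $\lambda_{\min}(\Omega_0)\ge1/3$. Group some of its blocks into disjoint couples $(K_g,K_g')$. Let $\mathcal I$ be the set of node pairs with one node in each block of a couple. Define

$$\theta=\sqrt n(\omega_{ij})_{\mathcal I},\qquad z=-\sqrt n(\hat\Sigma_{ij})_{\mathcal I},\qquad V=\bigoplus_gK_g\otimes K_g',\qquad Q(\theta)=z^T\theta-\tfrac12\theta^TV^{-1}\theta .$$

For a pair $k=\{i,j\}$, let $\bar\pi_k$ be the law of $\sqrt n\,\omega_{ij}$ under $\pi_{ij}$. Put $\bar\pi=\bigotimes_{k\in\mathcal I}\bar\pi_k$.

**Lemma 4 (Localization).** *For all data and all Borel sets $T_1,T_2\subset\{\|\theta\|_2\le p^{1/10}\}$ with $\bar\pi(T_2)>0$,*

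$$\Pi\big(\sqrt n\|\Omega-\Omega_0\|_F\le p^{1/10},\ \theta\in T_1\mid Y\big)\le2\,\frac{\int_{T_1}e^Q\,d\bar\pi}{\int_{T_2}e^Q\,d\bar\pi}.$$

*Proof.* Write $\Omega-\Omega_0=E=E_1+E_2$, where $E_1$ contains the entries in $\mathcal I$. Suppose that $\|\theta\|_2$ and $\sqrt n\|E_2\|_F$ are both at most $p^{1/10}$. Then $\Omega$ is positive definite. Expanding the log determinant, the log likelihood ratio against $\Omega_0$ is

$$-\tfrac n2\operatorname{tr}\{(\hat\Sigma-\Omega_0^{-1})E\}-\tfrac n4\operatorname{tr}(\Omega_0^{-1}E\Omega_0^{-1}E)+O(n\|E\|_F^3).$$

The remainder does not involve the data and is $O(p^{3/10}n^{-1/2})=o(1)$. The matrix $\Omega_0^{-1}E_1\Omega_0^{-1}$ is supported on $\mathcal I$, so the cross term between $E_1$ and $E_2$ vanishes. The expression therefore equals $Q(\theta)+o(1)$ plus a function of $E_2$ and the data.

Bound the numerator of the posterior probability from above by integrating over $T_1\times\{\sqrt n\|E_2\|_F\le p^{1/10}\}$. Bound the denominator from below in the same way, with $T_2$. By prior independence the integrals over $E_2$ cancel. If they vanish, the probability is zero. ∎

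**Proof (Proposition 1).** (a) Let $n'=n-p+2$, $\check\Omega=n'(Y^TY)^{-1}$ and $T=\{i,j\}$. The matrix $n'(\check\Omega_{TT})^{-1}$ is Wishart with $n'$ degrees of freedom and scale $(\Omega_{*,TT})^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Thus

$$\check\Omega_{TT}=\Omega_{*,TT}^{1/2}(Z/n')^{-1}\Omega_{*,TT}^{1/2}$$

for a standard $2\times2$ Wishart matrix $Z$. We have $\|\Omega_{*,TT}\|_{\ell_2}\le2$ and $n'\ge n/2$. Lemma 1(1) and a union bound give $\max_{ij}|\check\omega_{ij}-\omega^*_{ij}|\le C\rho$ with probability at least $1-C/p$.

Threshold at $2C\rho$ and set the diagonal to one. The error is then supported on the true edges, with entries at most $3C\rho$. Both bounds follow.

(b) Let $\varphi$ be continuous and nondecreasing, equal to $0$ on $[0,2C\epsilon_n]$ and to $1$ on $[3C\epsilon_n,\infty)$. For priors $\alpha,\beta$ on the compact set $\mathcal U$, put

$$\Phi(\alpha,\beta)=\int\mathbb E_{\Omega_*}\Big[\int\varphi(\|\Omega-\Omega_*\|_F)\,\Pi_\alpha(d\Omega\mid Y)\Big]\beta(d\Omega_*).$$

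This function is affine in $\beta$. It is weakly continuous in $\alpha$ by dominated convergence, because the likelihood is positive and continuous on $\mathcal U$.

Fan's (1972) inequality states that $\min_\alpha\sup_\beta\Phi(\alpha,\beta)\le\sup_\alpha\Phi(\alpha,\alpha)$ on a compact convex set, whenever $\Phi$ is lower semicontinuous in $\alpha$ and quasi-concave in $\beta$. When $\beta=\alpha$, the pairs $(\Omega,Y)$ and $(\Omega_*,Y)$ have the same law. Part (a) and the triangle inequality then give $\Phi(\alpha,\alpha)\le2C/p$. A minimizing $\alpha$ is the required prior. ∎

**Proof (Theorem 1).** Draw $\Omega_*$ as described before Lemma 3, then $Y$, then $\Omega\sim\tilde\Pi(\cdot\mid Y)$. Fix a module. For $j\in B$, write $w$ and $w^*$ for the $j$th columns of $\Omega$ and $\Omega_*$. By (5),

$$1_A^Tw^*=\gamma a\nu\sigma_j,\qquad\|w^*-e_j\|_2^2\le\nu^2(\gamma^2a+s\nu^2+1)\le s^2\nu^2 .$$

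Call $j$ *accurate* if $\|w-w^*\|_2\le s\nu$ and $|1_A^T(w-w^*)|<\gamma a\nu$. An accurate column lies in $\mathcal R_j$ and has $\sigma_j1_A^Tw>0$. Hence the quasi-posterior probability $q_j$ that $j$ is accurate satisfies

$$q_j\le q_j^0+\|P_j[Y]-P_j[Y^0]\|_{TV},\qquad q_j^0=P_j[Y^0](\sigma_j1_A^Tw>0).$$

If $\pi_j(\mathcal R_j)=0$, then $q_j=0$, and we set both terms on the right to zero.

Given $Y^0$, the variables $q_j^0$, $j\in B$, are independent, lie in $[0,1]$, and have means at most $1/2$. Given $(Y,\Omega_*)$, the accuracy indicators are independent by (1). Let $\phi_g$ be the fraction of accurate columns in $B_g$. Two variance bounds and Lemma 3 give

$$\mathbb E(\phi_g-1/2)_+\le s^{-1/2}+o(1)\to0,$$

uniformly in $g$. By convexity the same holds for $m^{-1}\sum_g\phi_g$. So, with probability tending to one, at least $ms/4$ of these columns are inaccurate.

An inaccurate column has $\|w-w^*\|_2\ge\gamma\sqrt a\,\nu$. Thus

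$$\|\Omega-\Omega_*\|_F^2\ge ms\gamma^2a\nu^2/4\simeq\Lambda S\rho^2 .$$

Also, some module has at least $s/4$ inaccurate columns. If one of them has error above $s\nu$, then $\|\Omega-\Omega_*\|_{\ell_2}\ge s\nu\ge\sqrt{as}\,\nu$. Otherwise

$$\|\Omega-\Omega_*\|_{\ell_2}\ge a^{-1/2}\|(\Omega-\Omega_*)^T1_A\|_2\ge\gamma\sqrt{as}\,\nu/2 .$$

Finally, $\sqrt{as}\,\nu\simeq\Lambda^{1/2}d\rho$, and the supremum over $\mathcal U$ is at least the average over $\Omega_*$. ∎

**Proof (Corollary 1.1).** Here $\epsilon_n\simeq\Lambda^{-1/4}$ and $\Lambda^{1/2}\epsilon_n\simeq\Lambda^{1/4}$. Apply Proposition 1 and Theorem 1. ∎

**Proof (Theorem 2).** Let $\ell=\sqrt{\log p}$. Take $c_0\le1/40$, to be decreased below. Then $\sqrt n\Lambda\epsilon_n\le2S\ell\prec p^{1/10}$. Call a node pair $k$ *shrinking* if

$$\int_{|t|\le p^{1/10}}e^{\ell|t|-t^2/2}\,\bar\pi_k(dt)\le e^{3\ell}\,\bar\pi_k([-1,1]).\tag{12}$$

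Choose a maximal family of disjoint non-shrinking pairs.

*Case 1: the family has at least $p/4$ pairs.* Take $\Omega_*=I$, and let $\mathcal K=\{\|\Omega-I\|_F\le\Lambda\epsilon_n\}$. For each pair $k$ in the family there is a sign $\varsigma_k$ such that the set $T_2=\{t:1<\varsigma_kt\le p^{1/10}\}$ satisfies

$$\int_{T_2}e^{\ell|t|-t^2/2}\,\bar\pi_k(dt)\ge\tfrac14e^{3\ell}\,\bar\pi_k([-1,1]).$$

Apply Lemma 4 with $\Omega_0=I$, $\mathcal I=\{k\}$ and $T_1=[-1,1]$. Suppose $\varsigma_kz_k\ge\ell$. The numerator is at most $e^{|z_k|}\bar\pi_k([-1,1])$, and the denominator is at least $\frac14e^{|z_k|+2\ell}\bar\pi_k([-1,1])$. Hence

$$\Pi(\mathcal K\cap\{|\theta_k|\le1\}\mid Y)\le8e^{-2\ell}.\tag{13}$$

The variables $z_k$ of disjoint pairs are independent. For $k=\{i,j\}$, the law of $z_k$ given $Y_{\cdot i}$ is $\mathcal N(0,\|Y_{\cdot i}\|_2^2/n)$, so $\mathbb P(\varsigma_kz_k\ge\ell)\ge p^{-2/3}$. With probability tending to one, (13) therefore holds for at least $2p^{1/5}$ pairs.

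A matrix in $\mathcal K$ has $|\theta_k|>1$ for at most $p^{1/5}$ pairs. Averaging (13) over the pairs just found gives $\Pi(\mathcal K\mid Y)\le16e^{-2\ell}\to0$.

*Case 2: the family has fewer than $p/4$ pairs.* By maximality, there are at least $p/2$ nodes among which every pair is shrinking.

*The matrix.* Let $a=\lfloor\min(\Lambda,d/4)\rfloor\simeq\Lambda$ and $m=\lfloor S/(16a^2)\rfloor\ge1$. Let $K$ be the module with empty $B$ and $|H|=a$. Place $2m$ copies of $K$ on the nodes just found, and the identity elsewhere. Call the result $\Omega_0$, and group the copies into $m$ couples.

Then $N=|\mathcal I|=4ma^2\in[S/8,S/4]$ and $V=I_m\otimes K\otimes K$. Let $W\subset\mathcal I$ consist of the pairs of type $H\times H'$, and $J\subset\mathcal I$ of those of type $A\times A'$. Both sets have $N/4$ elements. From $K_{HH}=I$ and $K_{AH}=-\gamma a^{-1/2}1_A1_H^T$ we obtain

$$V_{WW}=I,\quad(V1_W)_J=\gamma^2a1_J,\quad(V1_J)_W=\gamma^2a1_W,\quad\|V1_W\|_2\le a\sqrt N,\quad1_J^TV1_J\le a^2N/4.\tag{14}$$

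Put $R=\lceil\ell S\rceil$, and set $\theta_k^0=0$ for $k\in W$. For $k\in\mathcal I\setminus W$, let $\theta_k^0$ maximize $e^{-|t|/R}\bar\pi_k([t-1,t+1])$ over the integers $t$. Comparison with $t=0$ and (4) give $|\theta_k^0|\le Rp^{c_0}$. Comparison with the integers within distance $R$ gives

$$\bar\pi_k([\theta_k^0-R,\theta_k^0+R])\le e(2R+1)\,\bar\pi_k([\theta_k^0-1,\theta_k^0+1]),\qquad e(2R+1)\le p^{2c_0}.\tag{15}$$

Let $\mu=\ell/4$ and $\theta^*=\theta^0+\mu V1_W$. Define $\Omega_*$ by inserting the entries $\theta^*/\sqrt n$ into $\Omega_0$ at the positions $\mathcal I$. Its degree is below $4a\le d$, and it has at most $16ma^2\le S$ nonzero off-diagonal entries. Both $\|\theta^0\|_2$ and $\|\theta^*\|_2$ are at most $p^{3c_0}$. Thus $\|\Omega_*-\Omega_0\|_F\to0$, and Lemma 2 shows that $\Omega_*\in\mathcal U$.

*The noise.* Let $\eta=z-V^{-1}\theta^*$. Expanding $\Omega_*^{-1}$ around $\Omega_0^{-1}$ gives $\|\mathbb E\eta\|_2\le Cp^{1/5}n^{-1/2}$. Since $\|V\|_{\ell_2}\le\Lambda^2\le4S$, it follows that $\|V\|_{\ell_2}\|\mathbb E\eta\|_2\to0$.

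For $x\in\mathbb R^{\mathcal I}$ with associated symmetric matrix $X$, we have $x^Tz=-\frac{\sqrt n}2\operatorname{tr}(\hat\Sigma X)$ and $\|\Sigma_*^{1/2}X\Sigma_*^{1/2}\|_F^2\le4x^TV^{-1}x$. The variance formula in Lemma 1(1) gives $\mathbb E\,\eta^TV\eta\le2N+o(1)$. Apply also the tail bound there, with $x=Ve_k$ for $k\in W$ and $t=2c_0\log p$. For small enough $c_0$, we find that with probability tending to one,

$$\eta^TV\eta\le N\ell,\qquad\|(V\eta)_W\|_\infty\le\ell/4.\tag{16}$$

*The geometry.* For $D=\theta-\theta^0$, put $D^\perp=D-VD_W$, with $D_W$ extended by zeros. Since $V_{WW}=I$, the vector $D^\perp$ vanishes on $W$. Therefore

$$\|D\|_{V^{-1}}^2=\|D_W\|_2^2+\|D^\perp\|_{V^{-1}}^2 .$$

Let $T_1=\{\|\theta-\theta^*\|_2\le\gamma^2\mu a\sqrt N/4\}$. For $\theta\in T_1$, (14) gives $\|D\|_2\le R$ and

$$\gamma^2\mu aN/8\le1_J^TD\le\gamma^2a\|D_W\|_1+\tfrac12a\sqrt N\,\|D^\perp\|_{V^{-1}} .$$

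So either $\|D_W\|_1\ge\mu N/16$ or $\|D^\perp\|_{V^{-1}}\ge\gamma^2\mu\sqrt N/8$. In both cases, with $c_1=\gamma^4/4096$,

$$\tfrac\ell2\|D_W\|_1+\tfrac14\|D^\perp\|_{V^{-1}}^2\ge c_1N\log p.\tag{17}$$

*The two integrals.* We have

$$Q(\theta)-Q(\theta^0)=(\mu1_W+\eta)^TD-\tfrac12\|D\|_{V^{-1}}^2 .$$

On the event (16),

$$\eta^TD=(V\eta)_W^TD_W+\eta^TD^\perp\le\tfrac\ell4\|D_W\|_1+N\ell+\tfrac14\|D^\perp\|_{V^{-1}}^2 .$$

By (17), every $\theta\in T_1$ therefore satisfies

$$Q(\theta)-Q(\theta^0)\le\sum_{k\in W}\big(\ell|\theta_k|-\theta_k^2/2\big)+N\ell-c_1N\log p .$$

Let $T_2=\{\|\theta-\theta^0\|_\infty\le1\}$, which has positive prior mass by (4) and the choice of $\theta^0$. Integrate the exponential of the last bound over $\{\|D\|_\infty\le R\}$, using (12) on $W$ and (15) elsewhere. This gives

$$\int_{T_1}e^{Q-Q(\theta^0)}\,d\bar\pi\le\exp\{2N\ell-(c_1-2c_0)N\log p\}\,\bar\pi(T_2).$$

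On $T_2$ we have $\|D\|_{V^{-1}}^2\le9N$, so

$$Q(\theta)-Q(\theta^0)\ge-\mu N-3N\sqrt\ell-5N\ge-N\ell .$$

Choose $c_0\le c_1/4$. The ratio in Lemma 4 is then at most $\exp\{3N\ell-c_1N(\log p)/2\}$, which tends to zero.

Finally, $a\simeq\Lambda$ and $N\simeq S$. For a small absolute $c$, the inequality $\|\Omega-\Omega_*\|_F\le c\Lambda\epsilon_n$ thus implies both $\theta\in T_1$ and $\sqrt n\|\Omega-\Omega_0\|_F\le p^{1/10}$. Lemma 4 completes the proof. ∎

**Proof (Theorem 3).** We treat two models together. In the first, the parameter $\vartheta$ is the free part of column $j$, the likelihood is the $j$th factor in (1), and $k$ is the true degree of node $j$. In the second, $\vartheta$ is the upper triangle, the likelihood is the one in (2), and $k=S$.

Let $L(\vartheta)$ be the likelihood ratio against the truth $\vartheta^*$, so that $\mathbb EL(\vartheta)\le1$. In the first model, with $\Delta$ the error in column $j$,

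$$\log L=-n(\Omega_*)_{\cdot j}^T\hat\Sigma\Delta-\tfrac n2\|\Delta\|_{\hat\Sigma}^2.\tag{18}$$

In the second, let $E=\Omega-\Omega_*$, and let $u_i$ be the eigenvalues of $\Sigma_*^{1/2}E\Sigma_*^{1/2}$. For positive definite $\Omega$,

$$\log L=-\tfrac n2\operatorname{tr}\{(\hat\Sigma-\Sigma_*)E\}-\tfrac n2\sum_i\{u_i-\log(1+u_i)\}.\tag{19}$$

Let $\mathcal G$ be the event of Lemma 1(2) and (3). On $\mathcal G$, both (18) and (19) are at least $-C$ when $\|\vartheta-\vartheta^*\|_\infty\le\delta_n$. By (3) and $n\le p^{c'}$, the product prior gives this cube mass at least $\frac12p^{-\kappa k}$, for an integer $\kappa$ depending only on $c'$. The posterior denominator is therefore at least $cp^{-\kappa k}$ on $\mathcal G$.

Let $v$ count the coordinates outside the true support that exceed $\delta_n$ in modulus. The prior probability of $\{v\ge t\}$ is at most $(p^2p^{-4})^t$ for integers $t$. By Fubini's theorem, the posterior probability of $\{v>\kappa k\}$, multiplied by $1_{\mathcal G}$, has expectation at most $Cp^{-2}$.

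On $\{v\le\kappa k\}$ the error splits into two parts. One has at most $(\kappa+1)k$ nonzero coordinates, and the other has all coordinates at most $\delta_n$ in modulus.

In the first model, call the sparse part $\Delta'$. If $k=0$, then $\Delta'=0$. Otherwise (18) and Lemma 1 give, on $\mathcal G$,

$$\log L\le Cn\rho\sqrt k\,\|\Delta'\|_{\Sigma_*}-cn\|\Delta'\|_{\Sigma_*}^2+C .$$

For a large constant $M'$, the set $\{v\le\kappa k,\ \|\Delta'\|_{\Sigma_*}>M'\rho\sqrt k\}$ thus has posterior probability at most $Cp^{-2}$ on $\mathcal G$. Now use $\|\Delta'\|_2^2\le\Lambda\|\Delta'\|_{\Sigma_*}^2$ and a union bound over the $p$ columns. Outside a set of expected quasi-posterior mass $O(1/p)$,

$$\|\Omega-\Omega_*\|_F\le M'\Lambda^{1/2}\epsilon_n+p\delta_n .$$

This proves the first claim.

In the second model, put $x=\|\Sigma_*^{1/2}E\Sigma_*^{1/2}\|_F$. For $u>-1$ we have $u-\log(1+u)\ge\frac14\min(u^2,|u|)$. Since $|u_i|\le x$, the sum in (19) is at least $\frac14\min(x^2,x)$. Lemma 1(3) gives, on $\mathcal G$ and for $v\le\kappa S$,

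$$\log L\le Cn\epsilon_nx-\tfrac n8\min(x^2,x)+C .$$

Because $\epsilon_n\to0$, this is at most $C-(M^2/16)S\log p$ whenever $x>M\epsilon_n$ and $M$ is large. For $M^2>16(\kappa+2)$, the posterior probability of $\{v\le\kappa S,\ x>M\epsilon_n\}$ is therefore at most $Cp^{-2}$ on $\mathcal G$. Since $\|E\|_F\le\Lambda x$, the second claim follows. ∎
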